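\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Q}{\mathcal{Q}}

\title{Over-smoothing Rates without Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guan and Shi bounded the decay of Dirichlet energy on a weighted graph under heat diffusion, reversible random walks and normalized graph convolution. Existing proofs of such bounds pass through an orthonormal eigenbasis, either directly or by way of Poincar\'e inequalities. We give a proof that uses neither. Following a classical extremal argument, we select the feature that retains the most energy after one diffusion step and expand a single square. All three bounds follow by choosing the step size. The proof covers disconnected graphs, gives the optimal constants, and applies unchanged to the energies of higher-order derivatives.
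\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) such as GCN~\citep{kipf} and SGC~\citep{sgc} repeatedly average features over neighboring nodes. In a deep network this erases the differences between nodes, an effect called \textit{over-smoothing}~\citep{oono}. It is usually quantified by the exponential decay of \textit{Dirichlet energy}~\citep{cai,rusch}. \citet{guan} placed this energy in a family of higher-order measures. Their main result, Theorem 4.1, gives decay rates for continuous and discrete propagation in terms of the extreme nonzero eigenvalues of the Laplacian.

Two routes to these rates appear in the literature. \citet{guan} derive a Poincar\'e inequality and an upper Rayleigh bound from an eigenbasis, and then compare the energies of orders one and two. They treat heat diffusion by a differential inequality, and the random walk by a separate computation involving the energy of order three. The shortest route known to us instead diagonalizes the Laplacian and follows every coefficient. It was used for graph convolution by \citet{cai}, and more recently by \citet{navuluru} and \citet{herath}. For heat diffusion it appears in \citet{einizade} and, on hypergraphs, in \citet{sun}. In both routes, the passage from eigenvalues to an inequality for all features is delegated to the spectral theorem.

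We show that a single maximizer is enough for this passage. Our contribution is a proof of the whole decay theorem from one inequality for the step $I+h\Delta_\mu$. The choice $h=1$ gives both discrete bounds, and $h\to0$ gives the continuous one. There is no eigenbasis, Poincar\'e inequality, higher-order energy or differential inequality in the argument. The comparisons between energies, which \citet{guan} need as input, become consequences.

The individual tools are classical. Expanding the square at a maximizer is the standard way to find one eigenvector of a compact symmetric operator~\citep[Chapter 5]{teschl}. It is the step that is iterated to prove the spectral theorem, and we use it once, with the Dirichlet form as inner product. Our treatment of bipartite graphs is the usual maximum principle for stochastic matrices (cf.~\citealp[Chapter 12]{levin}). The optimal constants also follow from diagonalization, and we do not claim them as new. Diagonalization is itself brief once the spectral theorem is granted, so the saving over that route lies in removing this theorem from the proof.

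\section{Preliminaries and Notation}

We work in the setting of \citet{guan}. A weighted graph $G=(V,E,\omega,\mu)$ has nodes $V=\{1,\dots,n\}$, node weights $\mu_i>0$, and weights $\omega_{ij}=\omega_{ji}>0$ on its edges. We write $\mathcal N_i$ for the neighbors of $i$ other than $i$ itself. At least one $\mathcal N_i$ is assumed nonempty, but $G$ need not be connected.

\begin{definition}
For features $f,g:V\to\mathbb R^d$, the \textbf{inner product}, \textbf{Laplacian} and \textbf{Dirichlet form} are
\begin{gather*}
\langle f,g\rangle=\sum_{i}\mu_i\,f(i)\cdot g(i),\qquad
\Delta_\mu f(i)=\frac1{\mu_i}\sum_{j\in\mathcal N_i}\omega_{ij}\big(f(j)-f(i)\big),\\
\Q(f,g)=\frac12\sum_i\sum_{j\in\mathcal N_i}\omega_{ij}\big(f(j)-f(i)\big)\cdot\big(g(j)-g(i)\big).
\end{gather*}
The \textbf{Dirichlet energy} is $\Q(f)=\Q(f,f)$, also written $\int_G\Vert\nabla_\mu f\Vert_2^2\,d\mu$.
\end{definition}

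Exchanging $i$ and $j$ in the terms that contain $g(j)$ gives integration by parts:
\begin{equation}\label{eq:parts}
\Q(f,g)=-\langle\Delta_\mu f,g\rangle,\qquad\text{and hence}\qquad
\Q(f,\Delta_\mu g)=-\langle\Delta_\mu f,\Delta_\mu g\rangle=\Q(\Delta_\mu f,g).
\end{equation}
We denote by $\lambda_1$ and $\lambda_N$ the smallest and largest positive eigenvalues of $-\Delta_\mu$. No variational description of them is assumed.

Let $H\neq\{0\}$ be the space of features with $\mu$-mean zero on every connected component. Every feature splits as $f=f^\circ+c$, where $f^\circ\in H$ and $c$ is constant on each component. The part $c$ is annihilated by $\Delta_\mu$ and does not affect $\Q$. A feature of zero energy is constant on components, so \textit{$\Q$ is an inner product on $H$}. Moreover, \textit{$\Delta_\mu$ takes values in $H$}, because $\langle\Delta_\mu f,c\rangle=-\Q(f,c)=0$ for every such $c$.

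Finally, let $A$ be the adjacency matrix, without loops, and let $D=\operatorname{diag}(D_1,\dots,D_n)$ be the degree matrix. Put $\tilde A=A+I$, $\tilde D=D+I$ and $\tilde A_{\rm sym}=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$.

The proofs are given in the Appendix. They quote two facts from calculus. A continuous function on a nonempty compact set attains its maximum. For any square matrix $M$, the solution of $\partial_tf_t=Mf_t$ is $f_t=\lim_{k\to\infty}(I+\frac tkM)^kf_0$.

\section{Theoretical analysis of one diffusion step}

\subsection{Dirichlet energy}

For a step size $h\in\mathbb R$, set
\[
\rho(h)=\max\{\,|1-h\lambda_1|,\ |1-h\lambda_N|\,\}.
\]
The following estimate is the only energy inequality needed for the decay theorem.

\begin{theorem}[\textbf{One step}]\label{thm:step}
For every weighted graph, every $h\in\mathbb R$ and every feature $f$,
\[
\Q(f+h\Delta_\mu f)\le\rho(h)^2\,\Q(f).
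\]
\end{theorem}

An eigenfunction for $\lambda_1$ or for $\lambda_N$ gives equality, so the constant is optimal on every graph.

\subsection{Higher-order measures}

This subsection is not used in Section 4. For an integer $m\ge0$, define
\[
\mathcal E_m(f)=\frac1n\big\langle(-\Delta_\mu)^mf^\circ,f^\circ\big\rangle .
\]
By \eqref{eq:parts},
\begin{equation}\label{eq:orders}
n\,\mathcal E_{2l}(f)=\langle\Delta_\mu^lf^\circ,\Delta_\mu^lf^\circ\rangle,\qquad
n\,\mathcal E_{2l+1}(f)=\Q(\Delta_\mu^lf^\circ).
\end{equation}
These are therefore the derivative energies of \citet{guan}, with the mean removed componentwise when $G$ is disconnected. The same argument recovers the similarity axioms and the equivalences in their Theorems 3.1--3.3.

\begin{theorem}\label{thm:higher}
For every $m\ge0$, Theorem~\ref{thm:step} holds with $\mathcal E_m$ in place of $\Q$, and
\[
\lambda_1\,\mathcal E_m(f)\le\mathcal E_{m+1}(f)\le\lambda_N\,\mathcal E_m(f).
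\]
If $G$ is connected, then $\mathcal E_m^{1/2}$ is a node similarity measure in the sense of \citet{rusch}: it is subadditive and vanishes exactly on constant features.
\end{theorem}

\section{Theoretical analysis of over-smoothing}

We now state the decay theorem. It contains Theorem 4.1 of \citet{guan}, with the clause on bipartite graphs corrected as explained below.

\begin{theorem}[\textbf{Decay rates}]\label{thm:main}
Let $G=(V,E,\omega,\mu)$ be a weighted graph.
\begin{enumerate}
\item[(1)] Every solution of $\partial_tf_t=\Delta_\mu f_t$ satisfies
\[
\Q(f_t)\le e^{-2\lambda_1t}\,\Q(f_0)\qquad(t\ge0).
\]
\end{enumerate}
Assume in addition that $\sum_{j\in\mathcal N_i}\omega_{ij}\le\mu_i$ for all $i$, and put $P=I+\Delta_\mu$.
\begin{enumerate}
\item[(2)] We have $\lambda_N\le2$. Equality holds if and only if some component is bipartite and has $P_{ii}=0$ at all of its nodes. In particular, $\lambda_N<2$ if $G$ is connected and non-bipartite.
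\item[(3)] For every feature $f$ and every integer $k\ge1$,
\[
\Q(P^kf)\le\rho(1)^{2k}\,\Q(f)\le\big(1-(2-\lambda_N)\lambda_1\big)^k\,\Q(f).
\]
\item[(4)] For the weights $\omega_{ij}=1$ and $\mu_i=D_i+1$, we have $\lambda_N<2$ and, for all $f$ and $k\ge1$,
\[
\Q\big(\tilde D^{-1/2}\tilde A_{\rm sym}^kf\big)\le\big(1-(2-\lambda_N)\lambda_1\big)^k\,\Q\big(\tilde D^{-1/2}f\big).
\]
\end{enumerate}
\end{theorem}

Thus the random walk over-smooths whenever $\lambda_N<2$. The proof uses $\Q$ only through its continuity and Theorem~\ref{thm:step}. By Theorem~\ref{thm:higher}, the same rates hold for every $\mathcal E_m$, with no extra prefactor.

The printed statement in \citet{guan} asserts that $\lambda_N\ne2$ for bipartite graphs. Their subsequent discussion and their Lemma B.1 show that connected non-bipartite graphs are intended. Part (2) contains this intended claim.

\section{Verification on examples}

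A single edge with $\omega_{12}=1$ has $\lambda_N=2$ when $\mu\equiv1$, and $\lambda_N=1$ when $\mu\equiv2$. The condition on $P_{ii}$ in part (2) is therefore needed. The disjoint union of an edge and a triangle, with $\omega_{ij}=1$ and $\mu_i=D_i$, is non-bipartite but has $\lambda_N=2$. Hence the criterion must refer to components.

To compare the constants, take $K_{3,3}$ with the weights of part (4). Then $P=(A+I)/4$ has eigenvalues $1$, $\frac14$ and $-\frac12$, so $\lambda_1=\frac34$ and $\lambda_N=\frac32$. The optimal factor per layer is $\rho(1)^2=\frac14$, while $1-(2-\lambda_N)\lambda_1=\frac58$. The factor $(1-\lambda_1)^2$ stated in Lemma 3.1 of \citet{cai} equals $\frac1{16}$ here and is too small, so $\lambda_N$ cannot be left out.

\section{Conclusion}

The continuous and discrete over-smoothing rates are instances of one estimate for a single diffusion step. That estimate needs only the symmetry of the step and the existence of a worst-case feature.

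\appendix

\section{Proofs of theorems}

Subsections A.1 and A.3 form the complete proof of the decay theorem.

\subsection{Proof of Theorem~\ref{thm:step}}

We may assume $h\ne0$ and $f\in H$. The map $T=I+h\Delta_\mu$ preserves $H$ and is symmetric for $\Q$ by \eqref{eq:parts}. Choose $u\in H$ maximizing $\Q(Tu)$ on the sphere $\Q(u)=1$, and call the maximum $r^2$. Then $\Q(Tf)\le r^2\Q(f)$ on $H$, and it remains to show that $|r|\le\rho(h)$.

We have $\Q(T^2u)\le r^4$ and $\Q(T^2u,u)=\Q(Tu)=r^2$, so
\[
\Q(T^2u-r^2u)=\Q(T^2u)-2r^4+r^4\le0 .
\]
Hence $(T-rI)(T+rI)u=0$, and one of the two factors annihilates some nonzero $v\in H$. This means that $-\Delta_\mu v=\lambda v$ with $1-h\lambda=\pm r$. Since $\lambda=\Q(v)/\langle v,v\rangle>0$, we have $\lambda_1\le\lambda\le\lambda_N$. Therefore $|r|=|1-h\lambda|\le\rho(h)$. \qed

\subsection{Proof of Theorem~\ref{thm:higher}}

By \eqref{eq:parts}, $\Delta_\mu$ is injective on $H$. So \eqref{eq:orders} shows that $\frac1n\langle(-\Delta_\mu)^mf,g\rangle$ is an inner product on $H$, and $\mathcal E_m(f)^{1/2}$ is the corresponding norm of $f^\circ$. This gives both similarity axioms.

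The map $T=I+h\Delta_\mu$ is symmetric for this inner product too. Maximizing and expanding the square as in A.1, with $\mathcal E_m$ in place of $\Q$, yields
\[
\mathcal E_m(f)-2h\,\mathcal E_{m+1}(f)+h^2\mathcal E_{m+2}(f)=\mathcal E_m(Tf)\le\rho(h)^2\,\mathcal E_m(f).
\]
Here $\rho(h)=1-h\lambda_1$ for small $h>0$, and $\rho(h)=1-h\lambda_N$ for $h<0$. Subtract $\mathcal E_m(f)$ and divide by $2|h|$. The limits $h\to0^+$ and $h\to0^-$ give the lower and upper bounds on $\mathcal E_{m+1}(f)$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

(1) For $k>t\lambda_N$ we have $\rho(t/k)=1-t\lambda_1/k$. Applying Theorem~\ref{thm:step} $k$ times gives
\[
\Q(f_t)=\lim_{k\to\infty}\Q\Big(\big(I+\tfrac tk\Delta_\mu\big)^kf_0\Big)
\le\lim_{k\to\infty}\big(1-\tfrac{t\lambda_1}k\big)^{2k}\Q(f_0)=e^{-2\lambda_1t}\Q(f_0).
\]

\noindent(2) The matrix $P$ has nonnegative entries and row sums $1$. Take a scalar eigenfunction $v$ for $\lambda_N$ with $\max_j|v(j)|=1$. At every node $i$ with $|v(i)|=1$,
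\[
2-\lambda_N=\sum_jP_{ij}\big(1+v(i)v(j)\big),
\]
and each term on the right is nonnegative. Thus $\lambda_N\le2$. Equality forces $P_{ii}=0$ and $v(j)=-v(i)$ for all $j\in\mathcal N_i$. The same then applies at each neighbor, and so throughout the component of $i$, which is bipartitioned by the sign of $v$. Conversely, given such a component, the function equal to $\pm1$ on its two sides and $0$ elsewhere satisfies $Pv=-v$.

\medskip
\noindent(3) The first inequality is Theorem~\ref{thm:step} with $h=1$, applied $k$ times. The second holds because, for $\lambda\in\{\lambda_1,\lambda_N\}\subset(0,2]$,
\[
(1-\lambda)^2=1-(2-\lambda)\lambda\le1-(2-\lambda_N)\lambda_1 .
\]

\noindent(4) For these weights $P=\tilde D^{-1}\tilde A$. Its diagonal is positive, so $\lambda_N<2$ by (2). Since $\tilde D^{-1/2}\tilde A_{\rm sym}^k=P^k\tilde D^{-1/2}$, the bound is (3) applied to $\tilde D^{-1/2}f$. \qed

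\end{document}
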